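\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\xs}{x^{\natural}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ran}{\operatorname{range}}
\newcommand{\omp}{\Delta_{\mathrm{omp}}}

\begin{document}
\title{Random Batches Remove the Logarithm from Alternating Minimization for Sparse Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic alternating minimization (SAM) recovers an $s$-sparse vector in $\R^n$ from $m$ Gaussian magnitudes while using only a random fraction $\beta$ of them at each step. We ask how many measurements this randomness saves, and show that the saving is an unbounded factor. Let the sparse least squares subproblem be solved exactly. For $\beta=1$ and large $n/s$, local convergence for the worst signal has a sharp threshold at $m=2s\log_2(n/s)$. For every fixed $\beta<1$, local convergence holds with $m=O(s)$ when $n$ is polynomial in $s$, and with $\beta m=(1+\varepsilon)s$ when $n\le s^{1+c}$. The proved radius of convergence is $c\exp(-Cs\log(en/s)/m)$. For signals with decaying entries the separation also holds in polynomial time. With a spectral initialization and orthogonal matching pursuit, SAM recovers them exactly from $O(s)$ measurements, whereas its full-batch version fails from every initial guess that does not already have all signs right.
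\end{abstract}

\section{Introduction}
In real sparse phase retrieval one observes
\begin{equation}
y_i=|\langle a_i,\xs\rangle|,\quad i=1,\dots,m,\qquad \xs\in\R^n,\quad \|\xs\|_0\le s,
\end{equation}
and seeks $\pm\xs$. Throughout, $\xs\neq0$ is fixed and the $a_i$ are independent standard Gaussian vectors.

Most algorithms with guarantees compute an initial guess and then refine it. The known guarantees for refinement use $O(s\log(n/s))$ measurements, whether it is done by linear programming \cite{HV}, projected gradients \cite{Sol}, alternating minimization \cite{JH} or hard thresholding pursuit (HTP) \cite{CLLY}. Initialization costs $O(s^2\log n)$ measurements in general. For signals with concentrated energy, a sequence of works has lowered the total to $O(s\log n)$ \cite{JH,WR,CLY,XZW}. Approximate recovery of compressible signals is studied in \cite{CM}. We know of no exact recovery guarantee for such an algorithm below the order $s\log(n/s)$.

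Cai, Jiao, Lu and You \cite{SAM0,SAM} introduced SAM, which keeps each measurement independently with probability $\beta$ at every step of alternating minimization. In their experiments, $\beta<1$ needs fewer measurements than $\beta=1$. Their theorem gives exact recovery in $O(\log m)$ steps when $m\ge C\beta^{-2}s\log(n/s)$, a condition that is weakest at $\beta=1$. So it does not say whether the random batch saves anything. For gradient methods without sparsity, a benefit of stochasticity has been described by methods of statistical physics \cite{MUZ}.

\paragraph*{Our contributions.}
We determine how many measurements the random batch saves in the refinement stage. The reason for the saving is the following. A sparse regression can use its spare coordinates to fit wrongly imputed signs, which then reappear at the next step. It cannot do so for a measurement outside the batch. We turn this observation into three results.
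\begin{itemize}
\item For $\beta<1$, any orthogonally invariant solver that is stable for the \emph{linear} problem gives a locally convergent phase retrieval algorithm. With the exact solver this requires only $m=O(s\log n/\log s)$. With basis pursuit it requires batches of size $(2+\varepsilon)s\log(n/s)$, which matches the threshold of basis pursuit with known signs \cite{DT}.
\item For $\beta=1$ and the exact solver, the worst-case local threshold is $2s\log_2(n/s)$. The logarithm is already necessary when $s$ overestimates the sparsity by one percent.
\item For a class of decaying signals, which includes signals with exactly $s$ nonzero entries, SAM recovers $\pm\xs$ in polynomial time from $O(s\log n/\log s)$ measurements, initialization included.
\end{itemize}
Unlike analyses based on resampling \cite{NJS}, ours uses the same measurements at all steps.

\paragraph*{Organization.}
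Section 2 describes the algorithms and Section 3 states the theorems. Section 4 discusses their scope, and Section 5 contains the proofs.

\paragraph*{Notations.}
The matrix $A$ has rows $a_i^\top$, and $g=A\xs$, so that $y=|g|$. We write $A_I$ for the rows in $I$ and $A[S]$ for the columns in $S$. The restriction $v_F$ of a vector is padded with zeros when needed. The norm $\|\cdot\|$ is Euclidean, $\odot$ is the entrywise product, $\sgn(0)=1$, and $\dist(u,v)=\min_\pm\|u\pm v\|$. Logarithms without a base are natural, and
\[
L=\log(n/s),\qquad \Lambda=\frac{s\log(en/s)}{m}.
\]
The set of wrong signs of $u$, and their energy up to a global sign, are
\[
E(u)=\{i:\sgn(a_i^\top u)\ne\sgn(g_i)\},\qquad W(u)=\min\{\|y_{E(u)}\|^2,\|y_{E(u)^c}\|^2\}.
\]
By scaling we take $\|\xs\|=1$. Positive constants $c,C$ may change from line to line and depend only on the fixed parameters $\alpha,\beta,\varepsilon,\eta,\tau$ of the statement. We always assume
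\begin{equation}\label{standing}
C\le s<m\le n,\qquad \log n\le s^{1/10}.
\end{equation}
An event is \emph{likely} if its probability is at least $1-C/m$. Note that $e^{-cs}\le n^{-2}$ under \eqref{standing}.

\section{Stochastic Alternating Minimization Algorithms}
\subsection{Solvers for the Subproblem}
A solver is a measurable map $\Delta$ that takes $B\in\R^{b\times n}$ and $z\in\R^b$ and returns a vector in $\R^n$. It is \emph{invariant} if $\Delta(UB,Uz)=\Delta(B,z)$ for all orthogonal $U$. We use three invariant solvers.
\begin{itemize}
\item The \emph{exact solver} $\Delta_0$ minimizes $\|Bu-z\|$ over $\|u\|_0\le s$. It selects the first optimal support of size $s$ in a fixed order and returns the least squares solution of minimal norm on it.
\item \emph{Orthogonal matching pursuit} $\omp$ starts from the empty support. A greedy step adds the first column with the largest absolute inner product with the residual, and refits by least squares. It stops after $s$ steps, or earlier if all these inner products vanish.
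\item \emph{Basis pursuit} $\Delta_1$ minimizes $\|u\|_1$ subject to $Bu=z$, with ties broken by the Euclidean norm.
\end{itemize}

\subsection{The Iteration}
Given $x_0$, $\beta\in(0,1]$ and a solver $\Delta$, SAM repeats the following for $k=0,1,\dots$:
\begin{enumerate}
\item Draw a batch $I=I_{k+1}\subseteq[m]$ that contains each index independently with probability $\beta$.
\item Set $x_{k+1}=\Delta\big(A_I,\ \sgn(A_Ix_k)\odot y_I\big)$.
\end{enumerate}
The initial guess may depend on $A$. The batches are independent of each other and of $(A,x_0)$. With $\Delta_0$, this is the iteration of \cite{SAM} with its subproblem solved exactly, and $\beta=1$ gives Algorithm 1 there.

Our positive results rest on the following proposition, which does not assume a restricted isometry property.

\begin{proposition}\label{transfer}
Let $\beta\in(0,1)$ and $1\le\kappa\le m^{1/22}$, and let $\Delta$ be invariant. Suppose that for a single batch $I$ it is likely that
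\begin{equation}\label{stable}
\Delta(A_I,g_I)=\xs,\qquad \|A(\Delta(A_I,g_I+w)-\xs)\|\le\kappa\|w\|\quad\text{for all }\|w\|\ge m^{-2}.
\end{equation}
Put $K=1+\lceil 6\log m/\log\frac{1+\beta}{2\beta}\rceil$. Then
\[
\mathsf P\big(\|A(x_0-\xs)\|\le c\kappa^{-6}\sqrt m\ \text{ and }\ x_K\ne\xs\big)\le C(\log m)/m .
\]
\end{proposition}

\section{Theory}
Some statements concern signals whose entries are spread over many scales.

\begin{definition}
Let $d(x)=\max\|x_M\|_1^2/\|x_M\|^2$, over all $M\subseteq[n]$ with $x_M\ne0$. An $s$-sparse vector $x$ is \emph{graded} if $d(x)\le s/\log^3n$.
\end{definition}

Always $d(x)\le\|x\|_0$. If the sorted magnitudes satisfy $|x_{(j+1)}|\le q|x_{(j)}|$ with $q<1$, then expanding $\|x_M\|_1^2$ gives $d(x)\le(1+q)/(1-q)$. So a graded signal can have exactly $s$ nonzero entries, with consecutive ratios as close to one as $1-2(\log^3n)/s$.

\subsection{Local Convergence}
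\begin{theorem}[Random batches]\label{local}
Let $\beta,\varepsilon\in(0,1)$. There are constants $c,C,C_1,C_2$ with the following property. Consider the condition
\begin{equation}\label{samples}
\beta m\ge(1+\varepsilon)s,\qquad m\ge C_1\frac{s\log(en/s)}{\log s},
\end{equation}
and assume one of the following:
\begin{enumerate}
\item[(a)] $\Delta=\Delta_0$ and \eqref{samples} holds;
\item[(b)] $\Delta=\omp$, $\xs$ is graded, and \eqref{samples} holds;
\item[(c)] $\Delta=\Delta_1$, $n\ge Cs$, and $(2+\varepsilon)sL\le\beta m\le3sL$.
\end{enumerate}
Let $x_0$ be $s$-sparse, let $K=O(\log m)$ be as in Proposition \ref{transfer}, and put $R=ce^{-C_2\Lambda}$. Then
\[
\mathsf P\big(\dist(x_0,\xs)\le R\ \text{ and }\ x_K\ne\pm\xs\big)\le C(\log m)/m .
\]
In (a) and (b) we have $R\ge cs^{-1/30}$. In (c), $R$ is bounded below by a constant.
\end{theorem}

Condition \eqref{samples} allows $m=O(s)$ when $n$ is polynomial in $s$. When $n\le s^{1+c}$ it reduces to $\beta m\ge(1+\varepsilon)s$. This is optimal as $\beta\to1$ and $\varepsilon\to0$, because for $m\le s$ every support of size $s$ fits the data. The radius is nontrivial: an initial guess independent of $A$ at angle $R$ from $\xs$ has $mR/\pi\ge cm^{29/30}$ wrong signs on average.

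\subsection{The Threshold of the Full-Batch Iteration}
\begin{definition}
The pair $(\xs,\Delta)$ has \emph{slack} $\alpha\in(0,1)$ if $\Delta=\Delta_0$ and $\|\xs\|_0\le(1-\alpha)s$. It has slack $\alpha=1$ if $\xs$ is graded and $\Delta\in\{\Delta_0,\omp\}$. In both cases put $m_*=\alpha s\log_2(n/s)$.
\end{definition}

\begin{theorem}[Full batch]\label{full}
Let $\beta=1$, $\varepsilon\in(0,1)$ and $n\ge Cs$. Each of the following conclusions is likely.
\begin{enumerate}
\item[(a)] If $\Delta=\Delta_0$ and $m\ge(2+\varepsilon)s\log_2(n/s)$, then every $s$-sparse $x_0$ with $\dist(x_0,\xs)\le c$ gives $x_k=\pm\xs$ for all $k\ge C\log m$.
\item[(b)] If $\Delta=\Delta_0$, the slack is $\alpha$, and $m\le(2-\varepsilon)m_*$, then every $s$-sparse $x_0$ with $\dist(x_0,\xs)\le c$ and $W(x_0)>0$ gives $W(x_k)>0$ for all $k$.
\item[(c)] If $(\xs,\Delta)$ has slack $\alpha$ and $m\le(1-\varepsilon)m_*$, then for every $x_0\in\R^n$ and all $k$,
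\[
W(x_k)\ge(1-\rho)^kW(x_0),\qquad \rho=4^{1-(1-\varepsilon/2)m_*/m}<1 .
\]
\end{enumerate}
\end{theorem}

Each iterate is determined by a sign pattern, so there are finitely many possible iterates. Hence (b) and (c) also rule out convergence to $\pm\xs$ in the limit, unless $W(x_0)=0$. Parts (a) and (b) with $\alpha=1$ give the sharp threshold $2s\log_2(n/s)$.

For a direct comparison, fix a large ratio $n/s$ and let $s\to\infty$. With the exact solver, SAM has a basin of constant radius for each signal as soon as $m/s$ is a constant above $1/\beta$. The full-batch iteration needs $m/s$ to be about $2\log_2(n/s)$. For $\beta$ near one, even the polynomial-time SAM of Theorem \ref{local}(c) needs only about $\log 2\approx0.69$ times that many measurements.

\subsection{Initialization and Exact Recovery}
We use the spectral initialization of \cite{JH} with a smaller support size. Let $Y=\frac1m\sum_iy_i^2a_ia_i^\top$.
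\begin{enumerate}
\item[(Init-1)] Let $S_0$ index the $\lceil s^{7/20}\rceil$ largest diagonal entries of $Y$.
\item[(Init-2)] Let $x_0$ be a leading eigenvector of the principal submatrix of $Y$ on $S_0$, padded with zeros and scaled to length $\|y\|/\sqrt m$.
\end{enumerate}

\begin{theorem}[Recovery guarantee]\label{global}
Let $\beta,\varepsilon\in(0,1)$ and $d(\xs)\le s^{1/3}$, and assume \eqref{samples}. With probability at least $1-C(\log m)/m$, SAM with $\omp$ and this initialization gives $x_K=\pm\xs$. The iterations cost $O(smn\log m)$ arithmetic operations in total.
\end{theorem}

These signals are graded by \eqref{standing}. For example, let $n=s^2$. Then $O(s)$ measurements suffice for every fixed $\beta<1$. By Theorem \ref{full}(c), the same algorithm with $\beta=1$ fails for all $m\le(1-\varepsilon)s\log_2s$, unless its initial guess already has all $m$ signs right.

\section{Discussions}
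The results have three limitations. First, the radius in Theorem \ref{local} shrinks when $m\ll s\log(n/s)$, and the measurements are noiseless. We make no claim of stable recovery with a universal constant in this range. Second, Theorem \ref{full} concerns the full-batch iteration with sparsity parameter $s$, and is not a lower bound for all algorithms. Third, the implementation in \cite{SAM} approximates $\Delta_0$ by HTP. We have not proved \eqref{stable} for HTP below the restricted isometry regime. Our results therefore identify a mechanism by which random batches save measurements, but they do not predict the experimental curves in \cite{SAM}.

\section{Proofs}
We give the key lemmas first, and collect the quoted facts (F1)--(F5) in Section \ref{support}. We use two elementary observations throughout. With $E=E(u)$,
\begin{equation}\label{basic}
\sgn(Au)\odot y=z^E:=g-2g_E,\qquad \|y_E\|\le\|A(u-\xs)\| .
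\end{equation}
Also, if $B$ has columns $b_j$, a greedy step replaces the residual $r$ by a residual $r_+$ with
\begin{equation}\label{greedy}
\|r_+\|^2\le\|r\|^2-\|B^\top r\|_\infty^2/\max_j\|b_j\|^2 .
\end{equation}

\subsection{Key Lemmas}
Given $\nu\in[m^{-1/2},1/4]$, call $F\subseteq[m]$ \emph{small} if $|F|\le\nu m$. Put $H=\nu\log(e/\nu)$. There are at most $e^{Hm}$ small sets.

\begin{lemma}\label{ylem}
It is likely that $m^{-2}\le y_i\le2\sqrt{\log m}$ for all $i$, and that every $F$ with $\|y_F\|^2\le\nu^3m/32$ is small.
\end{lemma}
\begin{proof}
We have $\mathsf P(y_i\le t)\le0.8t$ and $\mathsf P(y_i>t)\le2e^{-t^2/2}$, which gives the first claim. By Chernoff's bound, with probability at least $1-e^{-c\nu m}$ at most $\nu m/2$ indices have $y_i\le\nu/4$. A set that is not small then contains more than $\nu m/2$ indices with $y_i>\nu/4$.
\end{proof}

\begin{lemma}\label{deloc}
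Let $V\subseteq\R^m$ be a fixed subspace of dimension $D\ge2$. Let $\xi\in V$ be random, with law invariant under the orthogonal maps of $V$. If $t\ge Hm$, then with probability at least $1-2e^{-2t}$,
\[
\|\xi_F\|^2\le C_0(t/D)\|\xi\|^2\quad\text{for all small }F,
\]
where $C_0$ is universal.
\end{lemma}
\begin{proof}
Given $\xi\ne0$, the vector $\omega=\xi/\|\xi\|$ is uniform on the unit sphere of $V$. The function $\|\omega_F\|$ is $1$-Lipschitz, and $\mathsf E\|\omega_F\|^2\le|F|/D\le t/D$. By concentration on the sphere, it exceeds $\sqrt{C_0t/D}$ with probability at most $2e^{-3t}$. Now sum over $F$.
\end{proof}

In the next three lemmas, $B$ is a $b\times n$ standard Gaussian matrix with $b\le n$.

\begin{lemma}\label{sing}
Let $\ell\ge1$, $b\ge(1+\varepsilon/2)(\ell+1)$ and $\Lambda'=\ell\log(en/\ell)/b$. With probability at least $1-2e^{-b}$, all $\ell$-sparse $u$ satisfy
\[
ce^{-C\Lambda'}\sqrt b\,\|u-\xs\|\le\|B(u-\xs)\|\le Ce^{\Lambda'}\sqrt b\,\|u-\xs\| .
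\]
\end{lemma}
\begin{proof}
The vectors $u-\xs$ lie in at most $e^{\Lambda'b}$ subspaces of dimension $\ell+1$. Since $b-\ell\ge cb$, (F2) shows that the least singular value on one subspace is below $t\sqrt b$ with probability at most $(Ct)^{cb}$, provided $Ct\le1$. Take $Ct=e^{-(1+\Lambda')/c}$. For the upper bound use (F1) with deviation $\sqrt{2(1+\Lambda')b}$. Then sum over the subspaces.
\end{proof}

The following is Gluskin's bound on the inradius of a Gaussian polytope \cite{Glu}. We include a proof because the constant matters.

\begin{lemma}\label{inradius}
Let $\eta\in(0,1)$ and $n\ge Cb$. With probability at least $1-2e^{-b}$,
\[
\|B^\top r\|_\infty^2\ge2(1-\eta)\log(n/b)\,\|r\|^2\quad\text{for all }r\in\R^b .
\]
\end{lemma}
\begin{proof}
Put $t=\sqrt{2(1-\eta)\log(n/b)}$. For large $n/b$, a standard Gaussian exceeds $t+1$ in magnitude with probability $p\ge(b/n)^{1-\eta/2}$, and $np\ge2b$. So for a fixed unit vector $r'$, at least $b$ entries of $B^\top r'$ exceed $t+1$ in magnitude, except with probability $\exp(-b(n/b)^{\eta/2}/8)$. Except with probability $e^{-b}$, this holds at all points of a net of the sphere with mesh $\frac13\sqrt{b/n}$ and size at most $(81n/b)^{b/2}$. By (F1), $\|B\|\le3\sqrt n$ except with probability $e^{-b}$. Every unit $r$ then has a net point $r'$ with $\|B^\top(r-r')\|\le\sqrt b$, so one of the $b$ large entries changes by at most $1$.
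\end{proof}

The next lemma combines the usual progress estimate for greedy regression \cite{Nat} with the independence argument of Tropp and Gilbert \cite{TG}.

\begin{lemma}\label{omplem}
Let $\xs$ be graded, $b\ge s$ and $\eta\in(0,1)$. With probability at least $1-C/n$ the following hold.
\begin{enumerate}
\item[(i)] For all $\|w\|\ge n^{-2}$, the residual of $\omp$ on $(B,B\xs+w)$ has norm at most $(1+\eta)\|w\|$ after at most $\ell=\lceil s/\log n\rceil$ steps.
\item[(ii)] If $b\ge(1+\varepsilon/2)s$, then $\omp(B,B\xs)=\xs$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $d=d(\xs)$ and $z=B\xs+w$. Lemma \ref{sing} applies to this $\ell$ with $\Lambda'\le2$. By (F1) we may assume that $B\xs$ and all columns have norm at most $2\sqrt b$.

Consider one of the first $\ell$ steps. Let $u$ be the current fit, $M$ the complement of the selected set, and $r=z-Bu$. Suppose $\|r\|>(1+\eta)\|w\|$. Since $r$ is orthogonal to the selected columns,
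\[
\langle r,B\xs_M\rangle=\langle r,B\xs\rangle=\|r\|^2-\langle r,w\rangle\ge\tfrac\eta2\|r\|^2 .
\]
On the other hand,
\[
\|\xs_M\|_1\le\sqrt d\,\|u-\xs\|\le C\sqrt{d/b}\,\|w-r\|\le C\sqrt{d/b}\,\|r\| .
\]
Hence
\begin{equation}\label{corr}
\max_{j\in\operatorname{supp}\xs}|b_j^\top r|\ge c\sqrt{b/d}\,\|r\| .
\end{equation}
By \eqref{greedy}, the step multiplies $\|r\|^2$ by at most $1-c/d$. Initially $\|r\|=\|z\|\le3n^3\|w\|$. Since $\ell/d\ge\log^2n$, (i) follows.

For (ii), take $w=0$ and first run the algorithm using only the columns in $\operatorname{supp}\xs$. By (F1) these columns have least singular value at least $c\sqrt b$. So \eqref{corr} holds at every step, and this run returns $\xs$. Its residuals are independent of the other columns. Except with probability $2sn^{-3}$, we thus have $|b_j^\top r|\le\sqrt{8\log n}\,\|r\|$ for all these residuals and all $j\notin\operatorname{supp}\xs$. Since $b/d\ge\log^3n$, the unrestricted run makes the same choices.
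\end{proof}

The last two lemmas concern the full batch. The first shows that spare coordinates fit a large part of any perturbation.

\begin{lemma}\label{fit}
Let $(\xs,\Delta)$ have slack $\alpha$. Let $\eta\in(0,1)$, $n\ge Cs$ and $m\le2m_*$. It is likely that
\[
\|g+w-A\Delta(A,g+w)\|\le2^{-(1-\eta)m_*/m}\|w\|\quad\text{for all }\|w\|\ge m^{-2}.
\]
\end{lemma}
\begin{proof}
Put $\eta'=\eta/7$. For large $n/s$ we have $\log(n/m)\ge(1-\eta')L$. By (F1), it is likely that all columns have squared norm at most $(1+\eta')m$. By Lemma \ref{inradius} and \eqref{greedy}, every greedy step then multiplies the residual norm by at most $e^{-(1-3\eta')L/m}$. Note that $e^{-\alpha sL/m}=2^{-m_*/m}$.

If $\alpha<1$, start from $\operatorname{supp}\xs$, where the residual norm is at most $\|w\|$, and make $s-\|\xs\|_0\ge\alpha s$ greedy steps. The exact solver does at least as well.

If $\alpha=1$, Lemma \ref{omplem} shows that $\omp$ reaches residual norm $(1+\eta')\|w\|$ with at least $(1-\eta')s$ steps left. Since $sL/m\ge1/3$, we have $1+\eta'\le e^{3\eta'sL/m}$. The final residual norm is therefore at most $e^{-(1-7\eta')sL/m}\|w\|$. Again $\Delta_0$ does at least as well.
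\end{proof}

The second shows that the exact solver reproduces, up to a small error, the same fraction $1-\theta$ of every sign error. This fraction plays the role of the degrees of freedom per measurement, including those spent on choosing the support \cite{Tib}. The lower bound on $\theta$ is a first moment estimate of the kind used in \cite{GZ}.

\begin{lemma}\label{self}
Let $\tau\in(0,1/2)$ and $\alpha\in(0,1]$. There is a constant $\nu>0$ such that the following is likely when $n\ge Cs$ and $m\ge\frac\alpha2s\log_2(n/s)$. For every nonempty small $E$, with $w=-2g_E$ and $r=z^E-A\Delta_0(A,z^E)$, there is $\theta\in[0,1]$ such that
\begin{gather}
\|(r-\theta w)_F\|\le\tau\|w\|\quad\text{for all small }F,\label{self1}\\
(1-\tau)(s/n)^{2s/m}\le\theta\le(1+\tau)\|r\|^2/\|w\|^2.\label{self2}
\end{gather}
\end{lemma}
\begin{proof}
Fix $T\supseteq\operatorname{supp}\xs$ with $|T|=s$. Put $t=Hm+s$ and $\delta=\max\{8,\sqrt{2C_0}\}\sqrt{t/m}$. By choosing $\nu$ small and $n/s$ large, we make $s/m$ and $\delta$ as small as we wish. By (F1) and a union bound, it is likely that $\sigma_{\min}(A[T])\ge\sqrt m/2$ and that $\|A_F[T]\|\le4\sqrt t$ for all small $F$. Then
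\begin{equation}\label{flat}
\|p_F\|\le\delta\|p\|\quad\text{for all }p\in\ran A[T]\text{ and all small }F.
\end{equation}
Condition on such an $A[T]$. This also fixes $g$.

Fix a nonempty small $E$ and a set $J\subseteq T$. Let $v$ be the component of $z^E$ orthogonal to $\ran A[J]$. Then $v-w\in\ran A[T]$. Applying \eqref{flat} with $F=E$ gives $\|w\|\le\|v\|+\delta\|v-w\|$, so
\begin{equation}\label{vw}
\|v\|\ge\tfrac{1-\delta}{1+\delta}\|w\|>0 .
\end{equation}
Let $r_J$ be the residual of the first best support among those with $|S|=s$ and $S\cap T=J$. It is orthogonal to $\ran A[J]$, and $\langle r_J,v\rangle=\langle r_J,z^E\rangle=\|r_J\|^2$. Thus
\[
r_J=\theta_Jv+\zeta,\qquad\theta_J=\|r_J\|^2/\|v\|^2\le1,\qquad\zeta\in V:=(\ran A[J]+\R v)^\perp .
\]
Let $U$ be orthogonal and equal to the identity on $V^\perp$. Applying $U$ to the columns outside $T$ preserves their law. Since $U$ fixes $z^E$ and $A[J]$, this operation preserves the selected support and sends $\zeta$ to $U\zeta$. So Lemma \ref{deloc} applies, with $D\ge m/2$. There are at most $e^t$ pairs $(E,J)$. Hence it is likely that $\|\zeta_F\|\le\delta\|r_J\|$ for all pairs and all small $F$.

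The residual $r$ of $\Delta_0$ equals some $r_J$, and we take $\theta=\theta_J$. Feasibility of $\xs$ gives $\theta\|v\|\le\|r\|\le\|w\|$. Therefore
\[
\|(r-\theta w)_F\|\le\theta\delta\|v-w\|+\delta\|r\|\le3\delta\|w\| .
\]
This proves \eqref{self1}, and \eqref{vw} proves the upper bound in \eqref{self2}.

For the lower bound, fix $E$ and a support $S$ of size $s$, and put $J=S\cap T$. The projections of the columns in $S\setminus T$ span a uniformly random subspace of $(\ran A[J])^\perp$. So the squared residual norm of $S$, divided by $\|v\|^2$, has the law of $\chi^2_{m-s}/(\chi^2_{m-s}+\chi^2_{s-|J|})$ with independent terms. This stochastically dominates the variable in (F4). Define $\gamma<1-s/m$ by
\[
\tfrac{m-s}2\log(1/\gamma)=s\log(en/s)+\tfrac s2\log(em/s)+2Hm .
\]
By (F4) and a union bound over $(E,S)$, all these ratios exceed $\gamma$, except with probability $e^{-Hm}$. Since $sL/m$ is bounded and $s/m$ and $H$ are small, $\log(1/\gamma)\le2sL/m+\tau$.
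\end{proof}

\subsection{Proof of Proposition \ref{transfer}}
Put $\mu=\frac14\min\{\beta,1-\beta\}$ and $\nu=c_1\kappa^{-3}$. Choose $c_1$, depending only on $\beta$, so that for all $\kappa\ge1$,
\begin{equation}\label{nu}
\nu\le\mu,\qquad16C_0\kappa^2H/\mu\le\frac{1-\beta}{1+\beta}.
\end{equation}
Put $Z_*=\nu^3m/(512\kappa^2)=cm\kappa^{-11}$, so that $c\sqrt m\le Z_*\le m$.

\paragraph*{One step.}
For a batch $I$ and a set $E$, put $x^E=\Delta(A_I,z^E_I)$ and $E'=E(x^E)$. We claim it is likely that
\begin{equation}\label{onestep}
\|y_{E'}\|^2\le\frac2{1+\beta}\|y_{E\cap I}\|^2\quad\text{for all $E$ with }\|y_E\|^2\le Z_* .
\end{equation}

It is likely that $|I|,|I^c|\ge3\mu m$. Condition on such an $I$ and on $g$. If $U$ is orthogonal and $Ug=g$, then $UA$ and $A$ have the same conditional law. Fix a small $E$ and put $u=A(x^E-\xs)$. For each of the two blocks $J=I^c$ and $J=I\setminus E$ we have $|J|\ge2\mu m$. Write
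\[
u_J=t_Jg_J+\xi^J,\qquad\xi^J\in V_J:=\{v:\operatorname{supp}v\subseteq J,\ v\perp g_J\}.
\]
Let $U$ be orthogonal and equal to the identity on $V_J^\perp$. Replacing $A$ by $UA$ leaves $x^E$ unchanged. For $J=I^c$ this is because $A_I$ is unchanged. For $J=I\setminus E$ it is because $U$ acts within $I$, fixes $z^E$, and $\Delta$ is invariant. So the replacement sends $\xi^J$ to $U\xi^J$, and Lemma \ref{deloc} applies with $D\ge\mu m$ and $t=Hm$. Except with probability $4e^{-Hm}$,
\begin{equation}\label{xi}
\|\xi^J_F\|^2\le(C_0H/\mu)\|\xi^J\|^2\quad\text{for all small $E,F$ and both blocks }J .
\end{equation}

Now assume \eqref{stable}, \eqref{xi} and the event of Lemma \ref{ylem}, and let $\|y_E\|^2\le Z_*$. Then $E$ is small. The perturbation $-2g_{E\cap I}$ is zero or has norm at least $m^{-2}$, so
\[
\|u\|^2\le4\kappa^2\|y_{E\cap I}\|^2\le\nu^3m/128 .
\]
By \eqref{basic}, $E'$ is small. Neither block is small, so $\|g_J\|^2>\nu^3m/32$ and $|t_J|\le1/2$. For $i\in E'\cap J$, the number $(1+t_J)g_i+\xi^J_i$ has the wrong sign, which forces $y_i\le2|\xi^J_i|$. Summing over both blocks and using \eqref{xi} and \eqref{nu},
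\[
\|y_{E'\setminus(E\cap I)}\|^2\le4(C_0H/\mu)\|u\|^2\le\frac{1-\beta}{1+\beta}\|y_{E\cap I}\|^2 .
\]
The rest of $E'$ contributes at most $\|y_{E\cap I}\|^2$. This proves \eqref{onestep}.

\paragraph*{Iteration.}
Put $E_k=E(x_k)$, $Z_k=\|y_{E_k}\|^2$ and $X_k=\|y_{E_k\cap I_{k+1}}\|^2$. Let $\Omega_k$ be the event that the conclusions of Lemma \ref{ylem} hold, that \eqref{stable} and \eqref{onestep} hold for $I_1,\dots,I_k$, and that $Z_0,\dots,Z_k\le Z_*$. By \eqref{basic}, the assumption on $x_0$ implies $Z_0\le Z_*$.

The event $\Omega_k$ is determined by $(A,x_0,I_1,\dots,I_k)$. Given these variables, $X_k$ is a sum of independent terms and has mean $\beta Z_k$. On $\Omega_k$, the inequality $\frac2{1+\beta}X_k>Z_*$ requires both $Z_k>Z_*/2$ and $X_k>\frac{1+\beta}2Z_k$. Since $\sum_{i\in E_k}y_i^4\le4Z_k\log m$, Hoeffding's inequality bounds its conditional probability by
\[
\exp\big(-(1-\beta)^2Z_*/(16\log m)\big)\le1/m .
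\]
Hence $\mathsf P(\Omega_k\setminus\Omega_{k+1})\le C/m$. Moreover,
\[
\mathsf E[Z_{k+1}\mathbf 1_{\Omega_{k+1}}]\le\frac2{1+\beta}\,\mathsf E[X_k\mathbf 1_{\Omega_k}]=\frac{2\beta}{1+\beta}\,\mathsf E[Z_k\mathbf 1_{\Omega_k}] .
\]
The choice of $K$ gives $\mathsf E[Z_{K-1}\mathbf 1_{\Omega_{K-1}}]\le m^{-5}$. On $\Omega_{K-1}$, a nonempty $E_{K-1}$ has $Z_{K-1}\ge m^{-4}$, so this occurs with probability at most $1/m$. Finally, on $\Omega_K$ with $E_{K-1}=\emptyset$, \eqref{stable} gives $x_K=\xs$. The total failure probability is at most $CK/m$. \qed

\subsection{Proof of Theorem \ref{local}}
We verify \eqref{stable}. Condition on a batch $I$, and put $B=A_I$, $b=|I|$ and $h=\Delta(B,B\xs+w)-\xs$.

\paragraph*{(a) and (b).}
It is likely that $b\ge(1+\varepsilon/2)(s+1)$ and $b\ge\beta m/2$. The residual $w-Bh$ has norm at most $2\|w\|$ when $w=0$ or $\|w\|\ge m^{-2}$. For $\Delta_0$ this follows from feasibility of $\xs$, and for $\omp$ from Lemma \ref{omplem}. Thus $\|Bh\|\le3\|w\|$. Apply the lower bound of Lemma \ref{sing} to $B$ and its upper bound to $A$, with $\ell=s$. This gives \eqref{stable} with $\kappa=Ce^{C'\Lambda}$, where $C'$ does not depend on $C_1$.

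Take $C_2=6C'+1$ and $C_1=30C_2$. Then \eqref{samples} gives $e^{C_2\Lambda}\le s^{1/30}$ and $\kappa\le m^{1/22}$.

\paragraph*{(c).}
We combine the standard width estimate \cite{CRPW} with the use of the inradius in \cite{Woj}. It is likely that $b\ge(2+\varepsilon/2)sL$. Let $T=\operatorname{supp}\xs$, and for a small constant $\eta$ put
\[
f(v)=\langle\sgn\xs_T,v_T\rangle+\|v_{T^c}\|_1,\qquad\mathcal K=\{v:\|v\|\le1,\ f(v)\le\eta\sqrt s\}.
\]
Let $\gamma\in\R^n$ be standard Gaussian and $\lambda=\sqrt{2L}$. Let $\gamma'$ equal $\lambda\sgn\xs$ on $T$, and equal $\gamma$ clipped to $[-\lambda,\lambda]$ elsewhere. Then $\langle\gamma',v\rangle\le\lambda f(v)$ and
\[
\mathsf E\|\gamma-\gamma'\|^2\le s(1+\lambda^2)+ne^{-\lambda^2/2}=2s(L+1).
\]
So the Gaussian width of $\mathcal K$ is at most $\sqrt{2s(L+1)}+\eta\sqrt{2sL}$. This is at most $(1-c)\sqrt b$ for small $\eta$ and large $L$. By (F3), it is likely that $\|Bv\|\ge c\sqrt m$ for all unit $v\in\mathcal K$, and that $\|Av\|\le3\sqrt m$ for all $v\in\mathcal K$.

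By Lemma \ref{inradius} and duality, every $w$ equals $Bv$ for some $v$ with $\|v\|_1\le\sqrt{2/L}\,\|w\|$. Hence
\[
f(h)\le\|\xs+h\|_1-\|\xs\|_1\le\sqrt{2/L}\,\|w\| .
\]
Suppose $h\neq0$ and put $N=\max\{\|h\|,\ \eta^{-1}\sqrt{2/(sL)}\,\|w\|\}$, so that $h/N\in\mathcal K$. If $N=\|h\|$, then $\|w\|=\|Bh\|\ge c\sqrt mN$. Since $m\le3sL/\beta$, in either case $N\le C\|w\|/\sqrt m$. Therefore $w\ne0$ and $\|Ah\|\le C\|w\|$. So \eqref{stable} holds with constant $\kappa$. In this case $\Lambda$ is bounded.

\medskip
In all cases, Lemma \ref{sing} shows that $\|x_0-\xs\|\le R$ implies $\|A(x_0-\xs)\|\le Ce^\Lambda R\sqrt m$. This is below the bound required in Proposition \ref{transfer} when the constant in $R$ is small. Apply the proposition to $\xs$ and to $-\xs$. \qed

\subsection{Proof of Theorem \ref{full}}
For one step, write $E=E(x_k)$, $E'=E(x_{k+1})$, $w=-2g_E$ and $r=r_k=z^E-Ax_{k+1}$. We assume the events of the lemmas used below for both $\xs$ and $-\xs$.

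\paragraph*{(c).}
If $i\in E\setminus E'$, then $z^E_i=-g_i$ while $a_i^\top x_{k+1}$ has the sign of $g_i$. So $|r_i|\ge y_i$. For nonempty $E$, Lemmas \ref{ylem} and \ref{fit} with $\eta=\varepsilon/2$ give
\[
\|y_{E\setminus E'}\|^2\le\|r\|^2\le\rho\|y_E\|^2 .
\]
Thus $\|y_{E'}\|^2\ge(1-\rho)\|y_E\|^2$, which is also true for empty $E$. The same argument for $-\xs$ gives this inequality for the complements. Take the minimum of the two and iterate.

\paragraph*{Preparation for (a) and (b).}
In (b) we may assume $m\ge m_*/2$, since otherwise (c) applies. Lemma \ref{self} is then available in both parts, with $\alpha=1$ in (a). We choose $\tau$ below, and take $\nu$ from that lemma. Put $R_1=\sqrt{\nu^3m/512}$. By symmetry assume $\|x_0-\xs\|\le c$. By \eqref{basic} and Lemma \ref{sing}, we can make $\|y_{E(x_0)}\|/R_1$ as small as we wish by reducing $c$.

Suppose $0<\|y_E\|\le R_1$. Then
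\begin{equation}\label{four}
\|y_{E'}\|\le\|w-r\|\le4\|y_E\|,
\end{equation}
so $E$ and $E'$ are small. With $\xi=r-\theta w$ we have
\begin{equation}\label{signs}
a_i^\top x_{k+1}=\begin{cases}(2\theta-1)g_i-\xi_i,&i\in E,\\ g_i-\xi_i,&i\notin E,\end{cases}
\qquad\|\xi_F\|\le2\tau\|y_E\|\ \text{ for small }F.
\end{equation}

\paragraph*{(a).}
By \eqref{self2}, $\theta\ge(1-\tau)2^{-2/(2+\varepsilon)}$. So there is $q=q(\varepsilon)\in(0,1)$ with $2\theta-1\ge q$ for all sufficiently small $\tau$. Take also $\tau\le q/4$. By \eqref{signs}, every $i\in E'$ has $qy_i\le|\xi_i|$. Hence $\|y_{E'}\|\le\|y_E\|/2$. Since $y_i\ge m^{-2}$, no wrong sign is left after $O(\log m)$ steps. From then on the iterates equal $\Delta_0(A,g)$, which is $\xs$ by Lemma \ref{sing}.

\paragraph*{(b).}
By \eqref{self2} and Lemma \ref{fit} with $\eta=\varepsilon/4$,
\[
\theta\le(1+\tau)2^{-(2-\varepsilon/2)/(2-\varepsilon)} .
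\]
So there is $q=q(\varepsilon)>0$ with $1-2\theta\ge q$ for all sufficiently small $\tau$. Take also $\tau\le q/4$. By \eqref{signs}, every $i\in E\setminus E'$ has $qy_i\le|\xi_i|$. Hence $\|y_{E\setminus E'}\|\le\|y_E\|/2$, and $E'\ne\emptyset$.

It remains to show that the condition $\|y_E\|\le R_1$ persists. Both halves of an exact full-batch step minimize the same objective, so $\|r_k\|\le\|r_0\|\le2\|y_{E(x_0)}\|$. Since $(s/n)^{2s/m}\ge2^{-4/\alpha}$, \eqref{self2} gives $\|w\|\le C_3\|r_k\|$ for a constant $C_3\ge1$. With \eqref{four},
\[
\|y_{E'}\|\le4C_3\|y_{E(x_0)}\|\le R_1
\]
if $c$ is small. By induction every $E(x_k)$ is nonempty and small, so $W(x_k)>0$. \qed

\subsection{Proof of Theorem \ref{global}}
Write $x=\xs$, $d=d(x)$ and $t=\lceil s^{7/20}\rceil$. We have $\mathsf EY=\mathrm{Id}+2xx^\top$. By (F5) and \eqref{standing}, it is likely that all entries of $Y-\mathsf EY$, and also $\|y\|^2/m-1$, are at most $\delta=Cs^{-9/20}$ in magnitude.

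Whenever $x_M\ne0$,
\[
\|x_M\|_\infty^2\ge\|x_M\|^4/\|x_M\|_1^2\ge\|x_M\|^2/d .
\]
Removing the largest entries one at a time shows that the top $t$ entries of $x$ have squared norm at least $1-e^{-t/d}$. Comparing the diagonal sums of $Y$ over these entries and over $S_0$ gives $\|x_{S_0}\|^2\ge1-e^{-t/d}-t\delta$.

The submatrix of $Y-\mathsf EY$ on $S_0$ has operator norm at most $t\delta$. Comparing Rayleigh quotients, $v=x_0/\|x_0\|$ satisfies
\[
\langle v,x\rangle^2\ge\|x_{S_0}\|^2-t\delta\ge1-e^{-s^{1/60}}-Cs^{-1/10}.
\]
Thus $\dist(x_0,x)\le Cs^{-1/20}\le cs^{-1/30}$, and Theorem \ref{local}(b) applies. Each of the $K$ calls to $\omp$ costs $O(smn)$ operations when the QR factorization is updated. \qed

\subsection{Supporting Lemmas}\label{support}
Let $G$ be a $b\times D$ standard Gaussian matrix and $t>0$.
\begin{enumerate}
\item[(F1)] \cite[Theorem II.13]{DS} Each of the bounds $\|G\|\le\sqrt b+\sqrt D+t$ and, for $D\le b$, $\sigma_{\min}(G)\ge\sqrt b-\sqrt D-t$ holds with probability at least $1-e^{-t^2/2}$.
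\item[(F2)] \cite[Proposition A.3]{HMT} For $2\le D\le b$,
$\mathsf P(\sigma_{\min}(G)\le t)\le\big(et\sqrt b/(b-D+1)\big)^{b-D+1}$.
\item[(F3)] \cite{Gor} Let $\mathcal K$ be a compact subset of the unit ball with Gaussian width $\omega=\mathsf E\max_{v\in\mathcal K}\langle\gamma,v\rangle$. With probability at least $1-2e^{-t^2/2}$, $\|Gv\|\le\sqrt b+\omega+t$ for all $v\in\mathcal K$, and $\|Gv\|\ge\sqrt b-1-\omega-t$ for all unit $v\in\mathcal K$.
\item[(F4)] \cite[Lemma 2.2]{DG} If $X=\chi^2_{m-s}/(\chi^2_{m-s}+\chi^2_s)$ with independent terms and $0<\gamma<1-s/m$, then
$\mathsf P(X\le\gamma)\le\gamma^{(m-s)/2}(em/s)^{s/2}$.
\item[(F5)] \cite[Theorem 3.1]{KC} Let $X_1,\dots,X_m$ be independent copies of a product $X$ of at most four jointly Gaussian standard variables. Then $|\frac1m\sum_iX_i-\mathsf EX|\le C(\sqrt{t/m}+t^2/m)$ with probability at least $1-2e^{-t}$.
\end{enumerate}

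\section{Conclusion}
Near the signal, exact full-batch alternating minimization corrects its sign errors when the subproblem reproduces less than half of them, and keeps them when it reproduces more than half. In the worst case the dividing line is $m=2s\log_2(n/s)$. Leaving out any fixed random fraction of the measurements at each step removes this obstruction, and stability of the linear problem then suffices. Whether SAM with HTP as the inner solver achieves the same saving remains open.

\end{document}
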